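# Pathwise Representation and Distance to Gaussianity for a Class of Nonlinear Smoothing Problems with Small Observation Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a smooth nonlinear stochastic differential equation of order $m$, with nondegenerate noise in its highest derivative, whose position is observed through a bi-Lipschitz map in white noise of size $\varepsilon\to0$. Away from the ends of the observation interval, the smoothing error is uniformly close to an Ornstein–Uhlenbeck process driven by a Brownian motion independent of the observations. We construct an explicit pathwise sampler with respect to which the smoothing distribution has bounded expected relative entropy. For additive system noise, we find the limit in probability of the total variation distance from the smoothing distribution to the set of all Gaussian measures on path space. It is zero if $m\ge2$. If $m=1$, it is an explicit functional of the hidden path, which vanishes almost surely exactly when the Fisher information of the sensor is a Killing tensor.

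## 1 Introduction

Many methods for reconstructing a hidden trajectory replace its conditional law by that of a linear Gaussian model. We ask how much this replacement loses, at the level of whole paths, when the observations are accurate. Our model, on a fixed interval $[0,T]$, is

$$dX^i_t=X^{i+1}_t\,dt\quad(0\le i<m-1),\qquad dX^{m-1}_t=f(X_t)\,dt+b(X_t)\,dV_t,\tag{1.1}$$

$$dY_t=h(X^0_t)\,dt+\varepsilon\,dW_t,\qquad Y_0=0.\tag{1.2}$$

Here $X=(X^0,\dots,X^{m-1})\in\mathbb R^{md}$, and $V,W$ are independent Brownian motions. The coefficients are smooth, $b$ is uniformly invertible, and $h$ is bi-Lipschitz; the precise assumptions are (A1)–(A3) in Section 3. The case $m=1$ is an elliptic diffusion, and $m=2$ covers Langevin dynamics with position measurements. The *smoothing distribution* $\Pi$ is the conditional law of the path $X$ given $\mathcal Y=\sigma(Y_t:t\le T)$.

For linear Gaussian models, Kurisaki (2026) represents the smoothing error as an Ornstein–Uhlenbeck process, and suggests combining this with linearization to sample paths in nonlinear models. In a nonlinear model $\Pi$ is still the law of a diffusion (Mitter and Newton, 2003; Anderson et al., 2021), but its drift involves a stochastic partial differential equation. Picard (1986, 1988, 1991) proved that linearized filters and smoothers are accurate for small $\varepsilon$. To our knowledge, those results concern estimates at fixed times. A likelihood ratio on path space accumulates errors over $T/\tau$ correlation times, where $\tau=\varepsilon^{1/m}$, and this number diverges.

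We prove three results as $\varepsilon\to0$.

1. On compact subintervals of $(0,T)$, the error $X^i-E[X^i\mid\mathcal Y]$ equals the $i$-th component of an Ornstein–Uhlenbeck process up to $\tau^{m-i-\delta}$, for any $\delta>0$. The natural scale of that component is $\tau^{m-i-1/2}$ (Theorem 3.5).

2. An explicit diffusion with linear feedback has a law $Q$ for which $E[\mathrm{KL}(\Pi\mid Q)]$ stays bounded (Theorem 3.5). Importance sampling of bounded path functionals therefore needs a number of samples that does not grow as $\varepsilon\to0$ (Corollary 5.1).

3. For constant $b$, the total variation distance from $\Pi$ to the set of all Gaussian measures converges in probability (Theorem 4.1). The limit is $0$ if $m\ge2$, and $2\Phi(\sqrt\Delta/2)-1$ if $m=1$, where $\Phi$ is the standard normal distribution function. For a scalar signal and sensor with $b=1$,
$$\Delta=\frac18\int_0^T\Big(\frac{h''(X_t)}{h'(X_t)}\Big)^2dt.\tag{1.3}$$

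The third result decides when a Bernstein–von Mises theorem holds on path space for these models with additive noise. It also gives the exact price of Gaussian approximation when the theorem fails. The lower bound covers every data-dependent Gaussian measure, including extended Kalman smoothers, Laplace approximations, and the variational approximations of Archambeau et al. (2007) and Pinski et al. (2015). It is attained by an Ornstein–Uhlenbeck process whose Riccati equation is forced by the observations.

The closest results on Gaussian approximation that we know are finite-dimensional. Schillings et al. (2020) prove that Laplace-based sampling is robust to small noise in fixed dimension. Katsevich (2023a,b) obtains Gaussian approximation when the squared dimension is much smaller than the sample size, and identifies a cubic term as the leading error. Our effective dimension is $T/\tau$ and our sample size is $\varepsilon^{-2}$, so $m=1$ lies exactly on the boundary of that regime. Proposals built from linear models are well established (Durbin and Koopman, 1997; Mider et al., 2021). Our contribution there is the bound uniform in $\varepsilon$.

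Section 2 explains (1.3) informally. Section 3 proves the first two results, and Section 4 proves the third. Section 5 gives consequences for Monte Carlo methods. Throughout, probabilities refer to the joint law of $(X,Y)$.

## 2 The One-dimensional Case

This section is heuristic and is not used in the proofs. Take a scalar model with $m=1$, $f=0$ and $b=1$. Expand the log-likelihood in $\xi=X-\mu$ around a good estimate $\mu$, and freeze $h'$ and $h''$ locally. The quadratic term makes $\xi$ an Ornstein–Uhlenbeck process with covariance
$$\gamma(u)=\frac{\varepsilon}{2|h'|}e^{-|h'||u|/\varepsilon}.$$
Corrections of degree one or two in $\xi$ can be absorbed into a Gaussian measure. The first one that cannot is
$$-\frac1{2\varepsilon^2}\int h'h''\,\big(\xi_t^3-3\gamma(0)\xi_t\big)\,dt .$$
Its variance per unit time is
$$\Big(\frac{h'h''}{2\varepsilon^2}\Big)^2\,6\int_{\mathbb R}\gamma(u)^3du=\frac18\Big(\frac{h''}{h'}\Big)^2,$$
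and all powers of $\varepsilon$ have cancelled. So the cubic term is negligible over one correlation time, but contributes an $N(0,\Delta)$ variable to the log-likelihood ratio over $[0,T]$.

To make this rigorous, we must show that $\Pi$ puts no mass where the expansion fails. We must also show that no other Gaussian measure can imitate the cubic term.

## 3 Dynamics of the conditioned signal

We make the following assumptions throughout.

- **(A1)** The maps $f:\mathbb R^{md}\to\mathbb R^d$, $b:\mathbb R^{md}\to M_d(\mathbb R)$ and $h:\mathbb R^d\to\mathbb R^{d'}$ are smooth, with bounded derivatives of every positive order. Both $b$ and $b^{-1}$ are bounded.
- **(A2)** For some $c>0$, $|h(a)-h(a')|\ge c|a-a'|$ for all $a,a'$.
- **(A3)** $X_0$ is independent of $(V,W)$ and has moments of all orders. It has a positive $C^1$ density $p_0$ with $E|\nabla\log p_0(X_0)|^2<\infty$.

Write (1.1) as $dX=(AX+F(X))dt+B(X)dV$. Here $A(x^0,\dots,x^{m-1})=(x^1,\dots,x^{m-1},0)$, while $F$ and $B$ have last blocks $f$ and $b$ and all other blocks zero. We regard $h$ as a function on $\mathbb R^{md}$ and put $H=\nabla h$.

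Let $\tau=\varepsilon^{1/m}\le 1$, $n=T/\tau$ and $D=\mathrm{diag}(\tau^{m-1/2}I_d,\dots,\tau^{3/2}I_d,\tau^{1/2}I_d)$. The rescaled processes $x_s=D^{-1}X_{\tau s}$ and $y_s=\tau^{-m-1/2}Y_{\tau s}$ satisfy

$$dx_s=\{Ax_s+\sqrt\tau F(Dx_s)\}ds+B(Dx_s)dv_s,\qquad dy_s=h_\tau(x_s)ds+dw_s\tag{3.1}$$

on $[0,n]$. Here $v,w$ are independent Brownian motions and $h_\tau(x)=\tau^{1/2-m}h(Dx)$. Note that $\nabla h_\tau(x)=H(Dx)$ and $|\nabla^2h_\tau|\le C\tau^{m-1/2}$. Rescaling changes neither relative entropy nor total variation, so we work with $x$ from now on.

Divide $[0,n]$ into *blocks* $I_j=[j,j+1)$, lengthening the last full block so that it ends at $n$. For a random quantity, $O(a)$ means that, for each $p<\infty$ and all sufficiently small $\tau$, its $L^p$ norm is at most $C_pa$, uniformly in time and block indices. The constants $c,C>0$ may change from line to line.

We start from a crude estimate of the path, constructed in Appendix A.

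**Lemma 3.1.** *There is a $\mathcal Y$-measurable path $z$, computed from local averages of $y$, such that $z_s=e^{A(s-j)}z_j$ on $I_j$ and $\sup_{I_j}|x-z|=O(1)$.*

For $a\in\mathbb R^{md}$, let $S(a)$ be the positive definite solution of

$$A^\top S+SA-SBB^\top S+H^\top H=0,\qquad B=B(a),\ H=H(a),\tag{3.2}$$

and put $K(a)=A-BB^\top S$. Thus $-S$ is a stationary solution of the Riccati equation in Kurisaki (2026).

By (A1) and (A2), the pairs $(B(a),H(a))$ lie in a compact set of pairs for which the system is controllable and observable. For such pairs $S$ exists, is unique and depends smoothly on $(B,H)$, and $K$ is stable (Lancaster and Rodman, 1995). Hence $S$ and $K$ are bounded and Lipschitz, and for $r\ge0$

$$|e^{K(a)r}|\le Ce^{-2cr},\qquad |e^{K(a)r}-e^{K(a')r}|\le C|a-a'|e^{-2cr}.\tag{3.3}$$

We write $B_s=B(Dx_s)$ and $\hat B_s=B(Dz_s)$, and likewise for $b,H,S,K$. Each of these matrices satisfies the estimates

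$$B_r-B_s=O\big(\sqrt{\tau|r-s|}\big),\qquad \sup_{I_j}|\hat B-B|=O(\sqrt\tau).\tag{3.4}$$

We next express the drift of the conditioned signal through integration by parts on Wiener space. The use of this tool for small observation noise goes back to Picard (1986, 1988). We are free to choose the variation of the path, and we choose the one that is optimal for the frozen linear-quadratic control problem.

For $r\ge s$, let $J_{r,s}$ solve
$$d_rJ=\{K_s+\sqrt\tau\,\nabla F(Dx_r)D\}J\,dr+\sum_i\nabla B^{(i)}(Dx_r)DJ\,dv^i_r,\qquad J_{s,s}=I,$$
where the $B^{(i)}$ are the columns of $B$. Set
$$\Gamma_{r,s}=b_r^{-1}b_sB_s^\top S_sJ_{r,s},\qquad M_s=\int_s^n\big(\Gamma_{r,s}^\top dv_r+J_{r,s}^\top H_r^\top dw_r\big).$$

**Lemma 3.2.** *We have $M_s=O(1)$ and*
$$M_s=\int_s^ne^{K_s^\top(r-s)}\big(S_sB_s\,dv_r+H_s^\top dw_r\big)+O(\sqrt\tau).\tag{3.5}$$

*Proof.* Apart from $K_s$, the coefficients in the equation for $J$ are bounded by $C\sqrt\tau$. Let $\beta=\sup_re^{c(r-s)}\|J_{r,s}\|_p$, which is finite. Variation of constants, (3.3) and the Burkholder inequality give
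$$\|J_{r,s}-e^{K_s(r-s)}\|_p\le C_p\sqrt\tau\,\beta\,e^{-c(r-s)}.$$
Thus $\beta\le C+C_p\sqrt\tau\beta$, so $\beta\le2C$ for small $\tau$. Insert this estimate and (3.4) in the definition of $M_s$. ∎

Let $\mathcal G_s$ be the usual augmentation of $\mathcal Y\vee\sigma(x_0,v_r:r\le s)$. Let $\rho_s=E[M_s\mid\mathcal G_s]$ be the optional projection of $M$.

**Proposition 3.3.** *The process $\tilde v_s=v_s-\int_0^sB_r^\top\rho_r\,dr$ is a $(\mathcal G_s)$-Brownian motion, and is therefore independent of $\mathcal Y$. The conditional density of $x_0$ given $\mathcal Y$ has the weak logarithmic gradient $E[M_0\mid x_0,\mathcal Y]+D\nabla\log p_0(X_0)$.*

*Proof.* Fix $\tau$ and a bounded measurable functional $\psi$. For $k\in L^2([0,n];\mathbb R^{d'})$, put $\bar\psi(k)=E[\psi(\int_0^\cdot k+w)]$. By the Cameron–Martin formula, $\bar\psi$ is continuously differentiable, with bounded derivative
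$$k'\mapsto E\Big[\psi\Big(\int_0^\cdot k+w\Big)\int k'\cdot dw\Big].$$
Moreover, $E[\psi(y)\mid x_0,v]=\bar\psi(h_\tau(x))$.

Let $u$ be square integrable and adapted to $(x_0,v)$, and let $\chi$ solve
$$d\chi=\{A+\sqrt\tau\nabla F\,D\}\chi\,dr+\sum_i\nabla B^{(i)}D\chi\,dv^i+B_ru_r\,dr,\qquad\chi_0=e .$$
This is the derivative of $x$ when $x_0$ moves in the direction $e$ and $v$ moves in the direction $\int_0^\cdot u$. The chain rule and the duality between the Malliavin derivative and the Itô integral (Nualart, 2006) give

$$e\cdot\nabla_{x_0}E[\psi(y)\mid x_0]=E\Big[\psi(y)\Big(\int_0^nH_r\chi_r\cdot dw_r-\int_0^nu_r\cdot dv_r\Big)\Bigm|x_0\Big].\tag{3.6}$$

Since $B_r\Gamma_{r,s}=B_sB_s^\top S_sJ_{r,s}$, the matrix $J_{\cdot,s}$ solves the equation for $\chi$ after time $s$ with control $-\Gamma_{\cdot,s}$.

Let $s<t$, and let $g\in\mathbb R^d$ be bounded and measurable with respect to $x_0$ and $v|_{[0,s]}$. Take $e=0$, let $u$ vanish before $s$, and for $r>s$ take
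$$u_r=g1_{\{r\le t\}}-\int_s^{t\wedge r}\Gamma_{r,l}B_lg\,dl,\qquad\text{so that}\qquad\chi_r=\int_s^{t\wedge r}J_{r,l}B_lg\,dl .$$
By the stochastic Fubini theorem, (3.6) becomes
$$E\Big[\psi(y)\,g\cdot\Big(v_t-v_s-\int_s^tB_l^\top M_l\,dl\Big)\Big]=0 .$$
By $L^1$-continuity in $s$, this orthogonality extends to $\mathcal G_s$. Thus $\tilde v$ is a continuous $(\mathcal G_s)$-martingale with the quadratic variation of $v$, and Lévy's theorem applies.

Finally, the choice $u_r=-\Gamma_{r,0}e$ gives $\nabla_{x_0}E[\psi(y)\mid x_0]=E[\psi(y)M_0\mid x_0]$. Multiply by a test function of $x_0$ and integrate by parts against the density of $x_0$. This proves the second assertion. ∎

The point of our choice of variation is that $M_s$ is almost $\mathcal G_s$-measurable. Define the $\mathcal Y$-measurable affine function

$$\hat\rho_s(a)=\int_s^ne^{\hat K_s^\top(r-s)}\hat H_s^\top\big\{dy_r-h_\tau(e^{A(r-s)}z_s)\,dr\big\}-\hat S_s(a-z_s).\tag{3.7}$$

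Here and below, integrals whose integrands are $C^1$ in time are understood pathwise.

**Proposition 3.4.** *We have $\rho_s-\hat\rho_s(x_s)=O(\sqrt\tau+e^{-c(n-s)})$.*

*Proof.* Integrate (3.5) by parts and use (3.3) and (3.4). This shows that its matrices may be replaced by $\hat K_s,\hat S_s,\hat B_s,\hat H_s$ at a cost $O(\sqrt\tau)$. In this proof we call these $K,S,B,H$. Put
$$\tilde x_r=e^{A(r-s)}(x_s-z_s)+\int_s^re^{A(r-l)}B\,dv_l .$$
Equation (3.2) reads $K^\top S+SA=-H^\top H$. Differentiating $e^{K^\top(r-s)}S\tilde x_r$ therefore gives
$$\int_s^ne^{K^\top(r-s)}SB\,dv_r=e^{K^\top(n-s)}S\tilde x_n-S(x_s-z_s)+\int_s^ne^{K^\top(r-s)}H^\top H\tilde x_r\,dr .$$
Since $A$ is nilpotent, the moments of $\tilde x_r$ grow polynomially in $r-s$. So the first term on the right is $O(e^{-c(n-s)})$.

By (3.1) and (3.4), $x_r-e^{A(r-s)}z_s-\tilde x_r=O(\sqrt\tau(1+r-s)^C)$. Taylor's formula then gives
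$$H\tilde x_r=h_\tau(x_r)-h_\tau(e^{A(r-s)}z_s)+O\big(\sqrt\tau(1+r-s)^C\big).$$
As $h_\tau(x_r)dr+dw_r=dy_r$, we obtain $M_s=\hat\rho_s(x_s)+O(\sqrt\tau+e^{-c(n-s)})$. Now condition on $\mathcal G_s$. ∎

Given $\mathcal Y$, let $Q$ be the law of the solution of

$$dx'_s=\{Ax'_s+\sqrt\tau F(Dx'_s)\}ds+B(Dx'_s)\{\hat B_s^\top\hat\rho_s(x'_s)ds+dv'_s\},\qquad x'_0\sim N(z_0,I),\tag{3.8}$$

where $v'$ is an independent Brownian motion. The coefficients are locally Lipschitz with linear growth, so there is a unique strong solution. Also define $\mu$ and $\xi$ by
$$\dot\mu_s=A\mu_s+\hat B_s\hat B_s^\top\hat\rho_s(\mu_s),\quad\mu_0=z_0;\qquad d\xi_s=\hat K_s\xi_s\,ds+\hat B_s\,d\tilde v_s,\quad\xi_0=0 .$$
Given $\mathcal Y$, the path $\mu$ is deterministic and $\xi$ is a centered Ornstein–Uhlenbeck process. We can now state the first main theorem.

**Theorem 3.5.** *Assume (A1)–(A3).*

*(1) $E[\mathrm{KL}(\Pi\mid Q)]\le C$ for all sufficiently small $\varepsilon$.*

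*(2) There are events $\Omega_\tau\in\mathcal Y$, whose complements have probability smaller than any power of $\tau$, such that for every compact $I\subset(0,T)$ and every $\delta>0$,*
$$1_{\Omega_\tau}\sup_{\tau s\in I}|x_s-\mu_s-\xi_s|=O(\tau^{1/2-\delta}).$$
*The same bound holds with $E[x_s\mid\mathcal Y]$ in place of $\mu_s$.*

*Proof.* (1) The signal solves the differential equation in (3.8) with $v'$ replaced by $\tilde v+\int_0^\cdot u$, where $u_s=B_s^\top\rho_s-\hat B_s^\top\hat\rho_s(x_s)$. By Proposition 3.4 and (3.4), $E\int_0^n|u|^2\le C(n\tau+1)\le C$.

The law of a Brownian motion plus an adapted drift $\int u$ has relative entropy at most $\frac12E\int|u|^2$ with respect to Wiener measure (Lehec, 2013, Proposition 1). Apply this given $(\mathcal Y,x_0)$ and push forward by the solution map of (3.8). By the chain rule for entropy, it remains to compare the initial laws. The Gaussian logarithmic Sobolev inequality and Proposition 3.3 bound their expected relative entropy by
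$$\tfrac12E\big|M_0+D\nabla\log p_0(X_0)+x_0-z_0\big|^2\le C .$$

(2) Let $\Omega_\tau$ be the event that $|\hat K_r-\hat K_s|\le\tau^{1/4}$ whenever $|r-s|\le1$. On two adjacent blocks the oscillation of $\hat K$ is $O(\sqrt\tau)$, so a union bound gives the claim about its complement.

Let $\alpha(s,r)$ be the transition matrix of $\hat K$. Choose $L$ such that $|e^{K(a)L}|\le1/4$ for all $a$. On $\Omega_\tau$, Gronwall's lemma gives $|\alpha(s+L,s)|\le1/4+C\tau^{1/4}$. Hence $|\alpha(s,r)|\le Ce^{-c(s-r)}$ for small $\tau$.

The process $\Xi=x-\mu-\xi$ satisfies $\Xi_0=O(1)$ and, by Propositions 3.3 and 3.4,
$$d\Xi_s=\hat K_s\Xi_s\,ds+O(\sqrt\tau+e^{-c(n-s)})\,ds+(B_s-\hat B_s)\,d\tilde v_s .$$
Both $\alpha$ and $\Omega_\tau$ are $\mathcal G_0$-measurable. Variation of constants and the Burkholder inequality therefore give
$$1_{\Omega_\tau}\sup_{I_j}|\Xi|=O\big(\sqrt\tau+e^{-cj}+e^{-c(n-j)}\big).$$
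Taking the maximum over the blocks that meet $I/\tau$ costs a factor $n^{1/p}$ in $L^p$, and $p$ is arbitrary. The last assertion follows from $E[x_s\mid\mathcal Y]-\mu_s=E[\Xi_s\mid\mathcal Y]$. ∎

## 4 Distance from the Gaussian measures

In this section $b$ is constant. After a linear change of coordinates we may assume $b=I_d$. We write $\|\Pi-G\|$ for the total variation distance, that is, the largest difference between the probabilities of an event.

Put $\bar y_s=y_s-\int_0^sh_\tau(z_r)dr$. Its oscillation on each block is $O(1)$. As in Kurisaki (2026), we fix the observed path by integrating by parts. For a continuous semimartingale $g$ on $I_j$, set

$$\int_j^sg\cdot d\bar y=g_s\cdot(\bar y_s-\bar y_j)-\int_j^s(\bar y_r-\bar y_j)\cdot dg_r .\tag{4.1}$$

Let $G^0$ be the law of $x$ when $f=0$ and $X_0$ has the standard normal density $g_0$. Linearizing the sensor at $z$ gives the Gaussian measure
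$$G(dx)\propto\exp\Big(\int_0^n\hat H(x-z)\cdot d\bar y-\frac12\int_0^n|\hat H(x-z)|^2ds\Big)G^0(dx).$$
Denote its mean by $\nu$ and its covariance by $\gamma(s,r)$. By the main theorem of Kurisaki (2026), $\zeta=x-\nu$ is, under $G$, the Ornstein–Uhlenbeck process

$$d\zeta=(A+BB^\top\phi)\zeta\,ds+B\,dv',\qquad\dot\phi=-\phi BB^\top\phi-A^\top\phi-\phi A+\hat H^\top\hat H,\quad\phi_n=0 .\tag{4.2}$$

Suppose that $m=1$. Let $\kappa_a$ be the symmetric trilinear form determined by
$$\kappa_a[u,u,u]=\nabla h(a)u\cdot\nabla^2h(a)[u,u].$$
Let $\lambda_i(a)$ be the singular values of $\nabla h(a)$, and let $\kappa_{ijk}(a)$ be the coefficients of $\kappa_a$ in a corresponding orthonormal basis of right singular vectors. Define

$$\Delta=\frac38\int_0^T\sum_{i,j,k=1}^d\frac{\kappa_{ijk}^2}{\lambda_i\lambda_j\lambda_k(\lambda_i+\lambda_j+\lambda_k)}(X_t)\,dt .\tag{4.3}$$

With $\hat\kappa_s=\kappa_{Dz_s}$, set
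$$U=\frac{\sqrt\tau}2\int_0^n\nabla^2h(Dz)[x-z,x-z]\cdot d\bar y-\frac{\sqrt\tau}2\int_0^n\hat\kappa[x-z,x-z,x-z]\,ds,$$
$$\Theta=-\frac{\sqrt\tau}2\int_0^n\big(\hat\kappa_s[\zeta_s,\zeta_s,\zeta_s]-3\hat\kappa_s[\zeta_s,\gamma(s,s)]\big)ds,$$
where the last bracket contracts two indices with $\gamma(s,s)$. Then $\Theta$ is the third Wiener chaos component of $U$ under $G$, and $U-\Theta$ has degree at most two. Hence
$$G^*\propto e^{U-\Theta}G$$
is Gaussian whenever the exponential is integrable. We will see that this happens with probability tending to one. Otherwise we put $G^*=G$. For $m\ge2$ we put $U=\Theta=\Delta=0$ and $G^*=G$.

**Theorem 4.1.** *Assume (A1)–(A3) and $b=I_d$. As $\varepsilon\to0$, both*
$$\inf_{G'\ \mathrm{Gaussian}}\|\Pi-G'\|\qquad\text{and}\qquad\|\Pi-G^*\|$$
*converge in probability to $2\Phi(\sqrt\Delta/2)-1$. The Lévy distance between $N(-\Delta/2,\Delta)$ and the law of $\log(d\Pi/dG^*)$ under $G^*$ tends to zero in probability.*

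*In particular, $\|\Pi-G\|\to0$ in probability if $m\ge2$. If $m=1$, the infimum tends to zero in probability if and only if*
$$t\mapsto|\nabla h(a+tu)u|\ \text{ is constant for all }a,u\in\mathbb R^d.\tag{4.4}$$

**Remark 1.** Condition (4.4) says that the Fisher information $\nabla h^\top\nabla h$ is a Killing tensor of the Euclidean metric. It holds for the nonlinear sensor $h(a)=(a,\cos a,\sin a)$ and fails for $h(a)=2a+\sin a$.

The infimum in the theorem is measurable. Indeed, only Gaussian measures equivalent to $G^0$ matter, and their densities form a separable subset of $L^1(G^0)$.

We first describe $G$. Its Cameron–Martin space consists of the paths $k\in H^1([0,n];\mathbb R^{md})$ with $\dot k^i=k^{i+1}$ for $i<m-1$, with the form
$$\mathcal E(k,k)=|Dk_0|^2+\int_0^n\big(|\dot k^{m-1}|^2+|\hat Hk|^2\big)ds .$$
Write $\|k\|_j$ for the $H^1(I_j)$ norm. By (A2) and interpolation, the integral over $I_j$ is comparable to $\|k\|_j^2$. Thus, with deterministic constants,

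$$c\sum_j\|k\|_j^2\le\mathcal E(k,k)\le C\sum_j\|k\|_j^2 .\tag{4.5}$$

We denote the gradient and Hessian in this space by $\partial$ and $\partial^2$. The following lemma is proved in Appendix B.

**Lemma 4.2.** *Suppose that $\mathcal E(g,k)=\sum_j\ell_j(k)$ for all $k$, where the $\ell_j$ are linear and $|\ell_j(k)|\le\omega_j\|k\|_j$. Then $\|g\|_i\le C\sum_je^{-c|i-j|}\omega_j$. In particular, $|\gamma(s,r)|\le Ce^{-c|s-r|}$.*

Call a process $x'$, possibly defined on an extension of the probability space, *regular* if
$$dx'=Ax'ds+B(u\,ds+dv'),\qquad\sup_{I_j}|x'-z|+\int_{I_j}|u|^2ds=O(1).$$
Here $v'$ must be a Brownian motion, and $x',u$ adapted, in a filtration whose initial $\sigma$-field contains $\mathcal Y$.

**Lemma 4.3.** *The signal is regular, and so is a sample from $G$.*

*Proof.* For the signal, this follows from Lemmas 3.1 and 3.2 and Proposition 3.3.

For the sample, we first bound the mean. It satisfies $\mathcal E(\nu,k)=\int\hat Hk\cdot(d\bar y+\hat Hz\,ds)$. Let $\tilde z$ be the Cameron–Martin path obtained by Hermite interpolation of the values $z_j$, with $\tilde z=z$ on the last block. Since $z_{j+1}-e^Az_j=O(1)$, we have $\|\tilde z-z\|_j=O(1)$. Furthermore,
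$$\mathcal E(\nu-\tilde z,k)=\int\hat Hk\cdot d\bar y+\int\hat Hk\cdot\hat H(z-\tilde z)\,ds-\int\dot{\tilde z}^{m-1}\cdot\dot k^{m-1}ds-Dz_0\cdot Dk_0 .$$
By (4.1), Lemma 4.2 applies with $\omega_j=O(1)$. Hence $\|\nu-z\|_j=O(1)$.

Next, $-e\cdot\phi_se$ is the minimum of $\int_s^n(|u|^2+|\hat H\chi|^2)$ over $\dot\chi=A\chi+Bu$, $\chi_s=e$. We can steer $\chi$ to zero in unit time, or take $u=0$ if $s>n-1$. This gives $|\phi|\le C$. Since also $|\gamma|\le C$, equation (4.2) shows that $\sup_{I_j}|\zeta|$ has bounded moments under $G$, uniformly in $y$. Finally, the sample has $u=\dot\nu^{m-1}+B^\top\phi\zeta$. ∎

Let $q_s(a)=h_\tau(a)-h_\tau(z_s)-\hat H_s(a-z_s)$. The Kallianpur–Striebel formula and Girsanov's theorem give

$$\frac{d\Pi}{dG}\propto\exp(U+R_0+R),\qquad R_0=\log\frac{p_0}{g_0}(Dx_0),\qquad R=R_f+R_h-U,\tag{4.6}$$

where
$$R_f=\sqrt\tau\int f(Dx)\cdot dx^{m-1}-\frac\tau2\int|f(Dx)|^2ds,$$
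$$R_h=\int q(x)\cdot\{d\bar y-\hat H(x-z)ds\}-\frac12\int|q(x)|^2ds .$$

**Lemma 4.4.** *The expectation of $|R-E_GR|$ is bounded when $R$ is evaluated at the signal. It tends to zero when $R$ is evaluated at a sample from $G$.*

*Proof.* We first show that $R-c_y=O(1)$ for every regular process, where $c_y$ depends only on $y$. In this proof $x$ denotes any such process.

Put $f_j=f(Dz_j)$. On $I_j$ we have $f(Dx)-f_j=O(\sqrt\tau)$. So $I_j$ contributes to $R_f$ the amount $\sqrt\tau f_j\cdot\int_{I_j}dx^{m-1}+O(\tau)$. Write $x=z+(x-z)$ at the endpoints of the blocks and sum by parts. The leading terms add up to
$$c_y+\sum_{j\ge1}\sqrt\tau(f_{j-1}-f_j)\cdot(x_j-z_j)^{m-1}+O(\sqrt\tau).$$
Each summand is $O(\tau)$, and there are at most $T/\tau$ of them.

If $m\ge2$, then $q_s(x_s)$ is $C^1$ on each block. By Taylor's formula with integral remainder, it and its time derivative are $O(\tau^{m-1/2})$. Hence $R_h=O(\tau^{m-3/2})$, which tends to zero, and we may ignore $R_h$.

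If $m=1$, let $\tilde q$ be $q$ minus its quadratic Taylor term. Then
$$R_h-U=\int\tilde q(x)\cdot d\bar y-\int\Big\{\tilde q(x)\cdot\hat H(x-z)+\frac12|q(x)|^2\Big\}ds .$$
Both integrands, and their first three derivatives in $x$, are bounded by $C\tau(1+|x-z|)^4$. By (4.1) and Itô's formula, each block contributes $O(\tau)$. This proves that $R-c_y=O(1)$. Applying it to both processes in Lemma 4.3 gives the first assertion.

For the second assertion, differentiate in a Cameron–Martin direction $k$. After one integration by parts,
$$\begin{aligned}\partial_kR_f={}&\sqrt\tau\,\big[f\cdot k^{m-1}\big]_0^n+\sqrt\tau\int(\nabla f\,Dk)\cdot dx^{m-1}\\&-\sqrt\tau\int k^{m-1}\cdot d\{f(Dx)\}-\tau\int f\cdot\nabla f\,Dk\,ds .\end{aligned}$$
The integrals have the form $\int k\cdot d\Lambda$, where $\Lambda$ is continuous with oscillation $O(\tau)$ on each block. By the preceding bounds, the same is true of $\partial_k(R_h-U)$ when $m=1$. We also have

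$$\Big|\int_{I_j}k\cdot d\Lambda\Big|\le C\|k\|_j\operatorname{osc}_{I_j}\Lambda .\tag{4.7}$$

By (4.5), the expected squared norm of the gradient is at most $C(\tau+n\tau^2)\le C\tau$. The Gaussian Poincaré inequality completes the proof. ∎

**Lemma 4.5.** *The variance $\Delta_\tau=E_G\Theta^2$ is bounded and converges to $\Delta$ in probability. Moreover, $E_G\|\partial^2\Theta\|_{\mathrm{op}}^4\to0$ uniformly in $y$.*

*Proof.* We may assume $m=1$. By (4.5), $\|\partial^2\Theta\|_{\mathrm{op}}\le C\sqrt\tau\sup_s|\zeta_s|$. The block moments of $\zeta$ are uniformly bounded, so the last assertion follows. Wick's formula gives
$$\Delta_\tau=\frac32\int_0^T\Big[\int_0^n\big\langle\hat\kappa_s,\gamma(s,r)^{\otimes3}\hat\kappa_r\big\rangle\,dr\Big]_{s=t/\tau}dt ,$$
which is bounded by Lemma 4.2.

By Lemma 3.1, we may pass to a subsequence along which $Dz_{t/\tau}\to X_t$ uniformly, almost surely. Fix $t\in(0,T)$ and $e\in\mathbb R^d$. The functions $r\mapsto\gamma(t/\tau+r,t/\tau)e$ are bounded in $H^1$. By the reproducing property of $\gamma$, every local weak limit $g\in H^1(\mathbb R)$ solves
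$$-g''+H(X_t)^\top H(X_t)\,g=e\,\delta_0 .$$
The solution is unique. Thus, in the basis used in (4.3), $\gamma(t/\tau+r,t/\tau)$ converges to $\mathrm{diag}(e^{-\lambda_i|r|}/2\lambda_i)$. Dominated convergence yields (4.3). ∎

The next lemma shows that no Gaussian change of measure can imitate $\Theta$. It is proved in Appendix B.

**Lemma 4.6.** *Let $G_l$ be Gaussian measures, and let $\Theta_l$ lie in the third chaos of $G_l$. Suppose that $E\Theta_l^2\to\sigma^2$ and $E\|\partial^2\Theta_l\|_{\mathrm{op}}^4\to0$. If $G'_l$ are Gaussian and $\limsup\|G_l-G'_l\|<1$, then $\Theta_l$ converges in law to $N(0,\sigma^2)$ under $G'_l$.*

*Proof of Theorem 4.1.* **Step 1: fixing the observations.** Let $\vartheta$ be smooth, compactly supported and equal to one on the unit ball. Define $\tilde U$ by multiplying the cubic integrand of $U$ by $\vartheta(\tau^{1/4}(x-z))$, with $\tilde U=0$ if $m\ge2$. For a regular process, $U=\tilde U$ with probability tending to one. Also $R_0(x)-R_0(z)\to0$ in probability, because $p_0$ is positive and continuous.

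At a sample from $G$, the derivatives of $U$ and $\tilde U$ have the form $\int k\cdot d\Lambda$ with $\operatorname{osc}_{I_j}\Lambda=O(\sqrt\tau)$. By (4.7), $E|\partial U|^2+E|\partial\tilde U|^2\le Cn\tau\le C$.

Put $\Psi=R-E_GR+R_0(x)-R_0(z)+U-\tilde U$, so that $d\Pi/dG\propto e^{\tilde U+\Psi}$. Fix $\delta>0$. By Lemma 4.4 and Markov's inequality, there are sets $\mathcal A_\tau$ of observed paths, eventually of probability at least $1-\delta$, with the following properties along any sequence $\tau\to0$, $y\in\mathcal A_\tau$:

- (a) $\Psi\to0$ in $G$-probability, $\Psi$ is tight under $\Pi$, and $G(U\ne\tilde U)\to0$.
- (b) $E_G|\partial U|^2$ and $E_G|\partial\tilde U|^2$ are bounded.
- (c) $\max_j\operatorname{osc}_{I_j}\bar y+\sup|\nu-z|\le\tau^{-1/4}$.

Fix such a sequence, and pass to a subsequence with $\Delta_\tau\to\sigma^2$. By Lemma 4.5, it suffices to prove the asserted limits along this sequence, with $\sigma^2$ in place of $\Delta$.

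**Step 2: contiguity.** Let $Z$ be either $\tilde U$ or $U-\Theta$. By (b) and the identity $E_G|\partial\Theta|^2=3\Delta_\tau$, the quantity $E_G|\partial Z|^2$ is bounded. For $m=1$ we have

$$\partial^2(U-\Theta)[k,k]=\int d\Sigma[k,k],\qquad d\Sigma=\sqrt\tau\big\{\nabla^2h(Dz)\cdot d\bar y-3\hat\kappa[\nu-z,\cdot,\cdot]\,ds\big\}.\tag{4.8}$$

By (c) and (4.7), this Hessian has operator norm at most $C\tau^{1/4}$. The cutoff gives the same bound for $\partial^2\tilde U$. So $|\partial Z|$ has bounded mean and gradient at most $C\tau^{1/4}$. By Gaussian concentration, $E_Ge^{a|\partial Z|^2}$ is eventually bounded for every fixed $a$. The Maurey–Pisier inequality (Pisier, 1986) states that
$$E_Ge^{t(Z-E_GZ)}\le E_Ge^{\pi^2t^2|\partial Z|^2/8}.$$
Hence $e^{\pm(Z-E_GZ)}$ is eventually bounded in $L^2(G)$. In particular, $G^*$ is eventually given by its defining formula, and $G^*$ and $G$ are mutually contiguous.

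Let $\bar U=\tilde U-E_G\tilde U$. The normalizing constant $E_Ge^{\bar U+\Psi}$ is bounded below, because $\bar U+\Psi$ is tight under $G$. Therefore, for any event $\mathcal S$ and any $L>0$,
$$\Pi(\mathcal S)\le\Pi(|\Psi|>L)+Ce^L\|e^{\bar U}\|_{L^2(G)}\,G(\mathcal S)^{1/2}.$$
By (a), $\Pi$ is contiguous to $G$, and hence to $G^*$.

**Step 3: the likelihood ratio.** By (4.6) and (a), there are constants $a_\tau$ such that
$$\log\frac{d\Pi}{dG^*}=\Theta+a_\tau+o(1)\quad\text{in }G^*\text{-probability}.$$
By Lemma 4.6, $\Theta$ converges to $N(0,\sigma^2)$ under $G^*$. By Le Cam's first lemma (van der Vaart, 1998, Chapter 6), every limit law of $d\Pi/dG^*$ has mean one. This forces $a_\tau\to-\sigma^2/2$. Consequently,
$$\|\Pi-G^*\|=E_{G^*}\Big(1-\frac{d\Pi}{dG^*}\Big)_+\longrightarrow2\Phi(\sigma/2)-1 .$$
By Le Cam's third lemma, $\Theta$ converges to $N(\sigma^2,\sigma^2)$ under $\Pi$.

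**Step 4: the lower bound.** We may assume $\sigma>0$. Let $G'$ be Gaussian measures with $\|\Pi-G'\|\to\beta<1$ along a subsequence. Then $\limsup\|G-G'\|<1$. Otherwise there would be events whose $G$-probability, and hence $\Pi$-probability, tends to zero while their $G'$-probability tends to one.

By Lemma 4.6, $\Theta$ converges to $N(0,\sigma^2)$ under $G'$. Therefore
$$\beta\ge\lim\big\{\Pi(\Theta>\sigma^2/2)-G'(\Theta>\sigma^2/2)\big\}=2\Phi(\sigma/2)-1 .$$

Finally, let $m=1$. Since $X_0$ has full support and $X$ is continuous, $\Delta=0$ almost surely if and only if $\kappa\equiv0$. This is (4.4), because $\frac d{dt}|\nabla h(a+tu)u|^2=2\kappa_{a+tu}[u,u,u]$. ∎

The optimal measure $G^*$ has the same pathwise structure as in the linear theory. The only change is a forcing term in the Riccati equation.

**Proposition 4.7.** *Let $m=1$ in Theorem 4.1, and let $\Sigma$ be as in (4.8). With probability tending to one, the equation*
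$$d\phi^*_s=\{-(\phi^*_s)^2+\hat H_s^\top\hat H_s\}ds-d\Sigma_s,\qquad\phi^*_n=0,$$
*has a solution on $[0,n]$, and the centered process under $G^*$ satisfies*
$$d\zeta^*_s=\phi^*_s\zeta^*_s\,ds+dv'_s,\qquad\zeta^*_0\sim N\big(0,(\tau I-\phi^*_0)^{-1}\big).$$

*Proof.* The variational formula in Lemma 4.3 gives $-\phi_s\ge c\tanh(c(n-s))I$. So the transition matrix $\alpha(r,s)$ of $\phi$ decays exponentially. The difference $\psi=\phi^*-\phi$ must solve
$$\psi_s=\int_s^n\alpha(r,s)^\top\big(d\Sigma_r+\psi_r^2\,dr\big)\alpha(r,s).$$
Under (c), the $d\Sigma$ term is at most $C\tau^{1/4}$. The contraction principle then gives a solution with $\sup|\psi|\le C\tau^{1/4}$.

The centered version of $G^*$ has density proportional to $\exp(\frac12\int d\Sigma[x,x]-\frac12\int|\hat Hx|^2ds)$ with respect to $G^0$. By (4.1) and Itô's formula, this exponent equals
$$\int\phi^*x\cdot dx-\frac12\int|\phi^*x|^2ds+\frac12x_0\cdot\phi_0^*x_0$$
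up to a constant. Girsanov's theorem concludes the proof. ∎

## 5 Applications to sampling

The weight $\varpi=d\Pi/dQ$ is explicit up to normalization. It is the product of the likelihood, the Girsanov density for (3.8) and the ratio of the initial densities. Theorem 3.5 shows that it does not degenerate, although the effective dimension diverges.

**Corollary 5.1.** *Assume (A1)–(A3). Given $\mathcal Y$, let $x^{(1)},\dots,x^{(N)}$ be independent samples from $Q$, with $N\ge2$. For every measurable path functional $g$ with $|g|\le1$ and all sufficiently small $\varepsilon$,*
$$E\left|\frac{\sum_i\varpi(x^{(i)})g(x^{(i)})}{\sum_i\varpi(x^{(i)})}-E[g(x)\mid\mathcal Y]\right|\le\frac C{\log N},$$
*where $C$ does not depend on $\varepsilon$, $N$ or $g$.*

*Proof.* We use the truncation argument of Chatterjee and Diaconis (2018). Theorem 3.5 gives $E\,E_Q[\varpi\log_+\varpi]\le C$. Truncate $\varpi$ at $\sqrt N$. The mean absolute error of $N^{-1}\sum_i\varpi(x^{(i)})g(x^{(i)})$ is then at most
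$$N^{-1/4}+2E\,E_Q[\varpi;\varpi>\sqrt N]\le C/\log N .$$
Normalizing changes the estimate by at most $|N^{-1}\sum_i\varpi(x^{(i)})-1|$, which is the case $g=1$. ∎

Two further consequences follow directly.

- **Lipschitz functionals without weights.** Let $g$ be a functional of the position that is Lipschitz for the uniform norm on a compact $I\subset(0,T)$, such as the maximum of a coordinate. By Theorem 3.5(2), sampling $\mu+\xi$ and undoing the scaling estimates $E[g(X^0)\mid\mathcal Y]$ with bias $O(\tau^{m-\delta})$ on $\Omega_\tau$.

- **Independence Metropolis sampling.** In the setting of Theorem 4.1, take $G^*$ as the proposal. In stationarity, the log acceptance ratio is asymptotically $N(-\Delta,2\Delta)$. So the acceptance rate converges in probability to $2\Phi(-\sqrt{\Delta/2})$. Metropolis algorithms under log-normal limits of this kind are analyzed in the preprint *Autoregressive proposals based upon Laplace approximations* (2026).

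## Appendix A. Proof of Lemma 3.1

Choose a polynomial $\omega$ with $\int_0^1\omega=1$ and $\int_0^1r^i\omega(r)dr=0$ for $1\le i<m$. The path $t\mapsto h(X^0_t)$ has $m-1$ derivatives, and the last one is $\frac12$-Hölder in every $L^p$. Taylor's formula gives
$$\int_j^{j+1}\omega(r-j)\,dy_r=h_\tau(x_j)+O(1).$$
By (A2), $h$ has a Lipschitz left inverse, which extends to a Lipschitz map on $\mathbb R^{d'}$. Applying its rescaled version estimates $x^0_j$ with error $O(1)$.

By (3.1), $x_s-e^{A(s-j)}x_j=O(1)$, uniformly for $0\le s-j\le C$. In particular,
$$x^0_{j+i}=\sum_{l<m}\frac{i^l}{l!}x^l_j+O(1),\qquad i=0,\dots,m-1 .$$
Inverting this Vandermonde system defines $z_j=x_j+O(1)$ whenever $j+m\le n$. For the boundedly many remaining indices, put $z_j=e^Az_{j-1}$. The bound on each block follows from the same estimate for $x_s-e^{A(s-j)}x_j$. ∎

## Appendix B. Proofs of Lemmas 4.2 and 4.6

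*Proof of Lemma 4.2.* By linearity we may assume that only one $\ell_j$ is nonzero. Taking $k=g$ gives $\sum_i\|g\|_i^2\le C\omega_j^2$.

For $i>j$, let $\vartheta$ be a smooth cutoff equal to zero to the left of $I_i$ and to one to its right. Take the Cameron–Martin path with $k^0=\vartheta g^0$. It vanishes on $I_j$, so $\mathcal E(g,k)=0$. This gives
$$\sum_{l>i}\|g\|_l^2\le C\|g\|_i^2 .$$
Hence these tail sums decrease by a factor $C/(1+C)$ at each step. The argument for $i<j$ is symmetric. The bound on $\gamma$ follows from $\mathcal E(\gamma(\cdot,s)e,k)=e\cdot k_s$ and the Sobolev embedding on each block. ∎

*Proof of Lemma 4.6.* The argument combines ideas of Nualart and Ortiz-Latorre (2008), Chatterjee (2009) and Nourdin and Rosiński (2014). We omit the index $l$.

By the Feldman–Hájek theorem (Bogachev, 1998), $G'$ is eventually equivalent to $G$. Moreover, there are coordinates that are independent $N(0,1)$ under $G$ and independent $N(a_i,\beta_i)$ under $G'$. The Hellinger affinity satisfies
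$$\prod_i\Big(\frac{2\sqrt{\beta_i}}{1+\beta_i}\Big)^{1/2}\exp\Big(-\frac{a_i^2}{4(1+\beta_i)}\Big)\ge1-\|G-G'\|\ge c .$$
Hence $\sum_i\{(\log\beta_i)^2+a_i^2\}\le C$. It follows that $L=\log(dG'/dG)$ has degree at most two and is bounded in $L^2(G)$. Its Hessian is deterministic, with bounded Hilbert–Schmidt norm. Also $\mathrm{KL}(G'\mid G)\le C$, so $e^L$ is uniformly integrable.

All expectations below are under $G$. By hypercontractivity, $|\partial\Theta|$ and $|\partial L|$ have bounded moments. We have $E|\partial\Theta|^2=3E\Theta^2$, and the Poincaré inequality gives
$$\operatorname{Var}|\partial\Theta|^2\le4E\big[\|\partial^2\Theta\|_{\mathrm{op}}^2|\partial\Theta|^2\big]\to0 .$$
For a unit vector $k$, the variable $\partial_k\Theta$ is centered, so $E(\partial_k\Theta)^2\le E\|\partial^2\Theta\|_{\mathrm{op}}^2$. The variable $\langle\partial\Theta,\partial L\rangle$ is also centered, by orthogonality of the chaoses. Another application of the Poincaré inequality gives
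$$E\langle\partial\Theta,\partial L\rangle^2\le2E\big[\|\partial^2\Theta\|_{\mathrm{op}}^2|\partial L|^2\big]+2\|\partial^2L\|_{\mathrm{HS}}^2\,E\|\partial^2\Theta\|_{\mathrm{op}}^2\to0 .$$

Fix $u\in\mathbb R$ and put $\varphi(t)=Ee^{it\Theta+iuL}$. Gaussian integration by parts yields
$$\varphi'(t)=-\frac13E\big[\big(t|\partial\Theta|^2+u\langle\partial\Theta,\partial L\rangle\big)e^{it\Theta+iuL}\big]=-t\sigma^2\varphi(t)+o(1),$$
locally uniformly in $t$. Thus $\varphi(t)=e^{-\sigma^2t^2/2}Ee^{iuL}+o(1)$. In every joint limit, $\Theta$ is therefore $N(0,\sigma^2)$ and independent of $L$. Since $e^L$ is uniformly integrable with mean one, $\Theta$ has the same limit under $G'$. ∎
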